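# Random Projections for Lloyd's $k$-means Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sign matrix with $O(\log(k/\varepsilon)/\varepsilon^2)$ columns preserves the $k$-means cost of every partition of $n$ points. In practice, the projected points are clustered by Lloyd's heuristic, which stops when no point is closer to another centroid. We determine how many columns are needed for every such fixed point to be *$\varepsilon$-stable* on the original data, meaning that reassigning points to their nearest centroids saves at most an $\varepsilon$ fraction of the cost.

For $\varepsilon$ below an absolute constant, $n$ above one, and $2\le k\le n/4$, the answer is
$$\Theta\big(\sqrt n\,\log(2+k/\sqrt n)/\varepsilon^2\big).$$
For fixed points whose clusters all have at least $n/s$ points, where $4k\le s\le\sqrt n$ and $s$ exceeds a constant, the answer is $\Theta(s/\varepsilon^2)$.

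For $k=2$ and $n=\Omega(t^2\log 2t)$, we also construct a dataset on which Lloyd's heuristic finds the optimum from any two distinct data points. After projection to $t$ dimensions, a specified start with one seed in each optimal cluster loses a factor of $\Omega(n/(t^2\log 2t))$, with probability at least $0.97$.

## 1 Introduction

Boutsidis, Zouzias and Drineas [4] proposed to speed up $k$-means clustering by multiplying the data matrix $A\in\mathbb R^{n\times d}$ with a random $d\times t$ sign matrix $R$, where $t=O(k/\varepsilon^2)$. Their theorem assumes that $AR$ is given to an approximation algorithm. Their implementation gives it to Lloyd's heuristic [10], seeded with one point from each class. This paper asks how small $t$ can be for that second procedure (see Algorithm 1).

Lloyd's heuristic has no approximation ratio of its own. Its guarantee is local: at termination, every point is assigned to a nearest centroid. We study whether this guarantee holds, up to $\varepsilon$, when the output is plugged back into $A$ (see Definition 2). The difficulty is that the centroids depend on $R$, so the heuristic can move them in directions that $R$ distorts.

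Earlier results on random projections for $k$-means include the following.

*(i)* With $t=O(k/\varepsilon^2)$, an optimal partition of $AR$ is a $(2+\varepsilon)$-approximation for $A$ [4].

*(ii)* Cohen et al. [5] improved the factor to $1+\varepsilon$, and obtained $9+\varepsilon$ with $t=O(\log k/\varepsilon^2)$.

*(iii)* Becchetti et al. [3] and Makarychev, Makarychev and Razenshteyn [11] reduced the dimension needed for $1+\varepsilon$. The latter showed that $t=O(\log(k/\varepsilon)/\varepsilon^2)$ preserves the cost of every partition.

*(iv)* Jiang et al. [7] studied guarantees that hold for all choices of centers. For centers from a fixed set of $N$ candidates, $\tilde O(\log N/\varepsilon^2)$ dimensions suffice. For unrestricted centers, no linear reduction is possible.

Results (i)–(iii) concern the distance from a point to its *own* centroid, whereas Lloyd's heuristic also uses the distances to the other centroids. Result (iv) covers these, but with $N=2^n$. Table 1 compares these bounds with ours.

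| Year | Ref. | Guarantee | Dimensions |
|---|---|---|---|
| 2010 | [4] | optimal partition, $2+\varepsilon$ | $O(k/\varepsilon^2)$ |
| 2015 | [5] | all partitions, $1+\varepsilon$ | $O(k/\varepsilon^2)$ |
| 2019 | [11] | all partitions, $1+\varepsilon$ | $O(\log(k/\varepsilon)/\varepsilon^2)$ |
| – | union bound, or [7] | all fixed points | $\tilde O(n/\varepsilon^2)$ |
| 2027 | This paper | fixed points with clusters of size $\ge n/s$ | $\Theta(s/\varepsilon^2)$ |
| 2027 | This paper | all fixed points | $\Theta(\sqrt n\log(2+k/\sqrt n)/\varepsilon^2)$ |

*Table 1: Random projections for $k$-means. The lower bounds are for sign matrices, in the parameter ranges of Theorem 2.*

The comparison has three consequences.

*(i)* The dimension $k/\varepsilon^2$ of [4] suffices for fixed points with clusters of size $\Omega(n/k)$. For large $k$ and $n\ge16k^2$ it cannot be reduced, even if every cluster must have $n/(4k)$ points. So the improvement from $k$ to $\log k$ does not extend to Lloyd's guarantee.

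*(ii)* Without a size condition, even $k=2$ needs $\Theta(\sqrt n/\varepsilon^2)$ dimensions. This is exponentially more, in terms of $n$, than is needed to preserve all pairwise distances.

*(iii)* Lloyd's heuristic can actually reach bad fixed points (Theorem 6). Moreover, no embedding of constant distortion into $o(n^{1/3})$ dimensions avoids them, even a nonlinear and data-dependent one (Theorem 7).

Stability is a different property from an approximation ratio. A cost guarantee that comes from the seeding, as in $k$-means++ [1], does survive projection by [11]. Our lower bounds are worst-case statements with large constants. Finally, recent work [8, 13] shows that very *high* dimension can turn almost every partition of noisy data into a fixed point. We study fixed points that are created by *lowering* the dimension.

## 2 Preliminaries

The data are the rows $a_1,\dots,a_n$ of $A$, with repetitions allowed. A partition $P=(C_1,\dots,C_k)$ has $k$ nonempty clusters, and $\mu(C)$ is the centroid of $C$.

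**Definition 1 [The $k$-means objective].** For a partition $P$ and an assignment $\pi:[n]\to[k]$, let
$$\mathrm{cost}(A,P,\pi)=\sum_{i=1}^n\|a_i-\mu(C_{\pi(i)})\|^2 .$$
The objective $F(A,P)$ is this cost when $\pi$ sends each point to its own cluster. We put $G(A,P)=\min_\pi\mathrm{cost}(A,P,\pi)$ and $\mathrm{OPT}=\min_PF(A,P)$.

### 2.1 Lloyd's heuristic

Starting from $k$ seeds, the heuristic assigns each point to its nearest center, with ties going to the lowest index. It then replaces the centers by the centroids, and repeats until they stop moving.

For $k=2$ and two distinct data points as seeds, no cluster becomes empty. Indeed, the clusters are separated by a hyperplane, so their centroids differ. Each cluster then contains a point strictly closer to its own centroid.

**Definition 2 [Fixed points and stability].** A partition $P$ is a *fixed point* of $A$ if $G(A,P)=F(A,P)$. It is *$\varepsilon$-stable* for $A$ if $G(A,P)\ge(1-\varepsilon)F(A,P)$. It is *$s$-balanced* if every cluster has at least $n/s$ points.

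### 2.2 Notation

Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and $e_0,e_1,\dots$ are standard basis vectors. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The best approximation of $A$ with rank at most $k$ is $A_k$. We write $x_+=\max\{x,0\}$, abbreviate "with probability" to "w.p.", and set
$$\tau(n,k)=\sqrt n\,\log(2+k/\sqrt n).$$
Points are *split evenly* between two locations if the two counts differ by at most one.

### 2.3 Random projections

Throughout, $R\in\mathbb R^{d\times t}$ has independent entries, uniform on $\{\pm1/\sqrt t\}$. Every row of $R$ is a unit vector. The distortion of $R$ is the quadratic form
$$\Delta(u)=\|uR\|^2-\|u\|^2 .$$
If $|\Delta(u)|\le\delta\|u\|^2$ on a subspace, then the associated symmetric bilinear form has norm at most $\delta$ there. In particular, for $u,u'$ in that subspace,
$$|\Delta(u)-\Delta(u')|\le\delta\,\|u-u'\|\,\|u+u'\|.\tag{1}$$

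## 3 A random-projection-type Lloyd algorithm

The procedure below is the one used in the experiments of [4], run to convergence.

> **Algorithm 1.**
> **Input:** $A\in\mathbb R^{n\times d}$, integers $k$ and $t$, and the indices of $k$ seed rows.
> **Output:** a partition of the rows of $A$.
> 1. Draw the $d\times t$ sign matrix $R$.
> 2. Form $AR$.
> 3. Run Lloyd's heuristic on $AR$ from the seed rows, and return the final partition.

### 3.1 Running time analysis

One iteration takes $O(nkt)$ time, which is $O(nk^2/\varepsilon^2)$ at the dimension chosen in [4]. Theorem 1(a) certifies the output of such a run whenever its clusters have size $\Omega(n/k)$, a condition that can be checked afterwards. For a guarantee on all fixed points when $k\le\sqrt n$, Theorem 1(b) gives $O(n^{3/2}k/\varepsilon^2)$ time per iteration.

## 4 Main Theorems

The first theorem controls every assignment step, and hence every fixed point. The second shows that both of its bounds are tight.

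**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $A\in\mathbb R^{n\times d}$, $2\le k\le n$ and $\varepsilon\in(0,1/3)$. Assume that either*

*(a) $s\ge k$, $t\ge Ks/\varepsilon^2$, and $\mathcal P$ is the set of $s$-balanced partitions; or*

*(b) $t\ge K\tau(n,k)/\varepsilon^2$, and $\mathcal P$ is the set of all partitions.*

*Then w.p. at least $0.97$, for all $P\in\mathcal P$ and all $\pi$,*
$$|\mathrm{cost}(AR,P,\pi)-\mathrm{cost}(A,P,\pi)|\le\tfrac\varepsilon4\big(\mathrm{cost}(A,P,\pi)+F(A,P)\big).\tag{2}$$
*In that event, every fixed point of $AR$ in $\mathcal P$ is $\varepsilon$-stable for $A$.*

**Theorem 2.** *There are absolute constants $c,K>0$ such that the following hold for all $k\ge2$, $t\ge1$ and $\varepsilon\in(0,c)$.*

*(a) Let $\max\{4k,K\}\le s\le\sqrt n$ and $t\le cs/\varepsilon^2$. There is a matrix $A$ with $n$ rows such that, w.p. at least $0.97$, $AR$ has an $s$-balanced fixed point that is not $\varepsilon$-stable for $A$.*

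*(b) Let $n\ge\max\{4k,K\}$ and $t\le c\,\tau(n,k)/\varepsilon^2$. There is a matrix $A$ with $n$ rows such that, w.p. at least $0.97$, $AR$ has a fixed point that is not $\varepsilon$-stable for $A$.*

The examples can be padded with zero columns, so $d$ may be arbitrarily large.

The last sentence of Theorem 1 follows from (2), which gives $F(AR,P)\ge(1-\varepsilon/2)F(A,P)$ and $G(AR,P)\le G(A,P)+(\varepsilon/2)F(A,P)$.

We collect the known facts that we need in one lemma.

**Lemma 3.** *There is an absolute constant $K_0$ for which the following hold.*

1. *Subspaces. Fix $N$ subspaces of dimension at most $\ell$, and let $x=(\ell+\ln N)/t$. W.p. at least $0.999$, every $u$ in their union satisfies $|\Delta(u)|\le K_0\max\{x,\sqrt x\}\|u\|^2$.*
2. *Stable rank. If $\|S\|_2\le1$ and $x=\|S\|_F^2/t$, then $\mathbb E\|S(RR^\top-I)S^\top\|_2\le K_0\max\{x,\sqrt x\}$.*
3. *Moments. For every fixed $S$, the variable $\|SR\|_F^2$ has mean $\|S\|_F^2$ and variance at most $2\|S\|_F^4/t$.*
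4. *Anticoncentration. A linear combination of independent signs with variance $v$ is at least $\sqrt v/2$ w.p. at least $1/11$.*

The first statement is [14, Theorem 4.6.1] with a union bound. The second is [14, Theorem 9.2.4]; see also [6]. The third is the standard moment computation used in [4]. The fourth follows from symmetry and the Paley–Zygmund inequality, since the fourth moment is at most $3v^2$.

The next lemma is a form of Maurey's sampling argument, close to Oliveira's transfer principle [12].

**Lemma 4.** *Fix $R$. Let $\hat u=u_0+\sum_l\xi_l$, where $u_0$ is fixed and the $\xi_l$ are independent, finitely supported random vectors. Suppose that $|\Delta(w)|\le\delta\|w\|^2$ whenever $w$ is a value of $\hat u$, or a difference of two values of one $\xi_l$. Then $u=\mathbb E\hat u$ and $V=\mathbb E\|\hat u-u\|^2$ satisfy*
$$|\Delta(u)|\le\delta(\|u\|^2+2V).$$

*Proof.* Let $\xi'_l$ be an independent copy of $\xi_l$. Since $\Delta$ is a quadratic form,
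$$\mathbb E\Delta(\hat u)=\Delta(u)+\tfrac12\sum_l\mathbb E\Delta(\xi_l-\xi_l').$$
In absolute value, the left side is at most $\delta(\|u\|^2+V)$ and the last term is at most $\delta V$. ∎

### 4.1 The proof of Theorem 1(a)

We use the SVD split of [4, 5]. Put $\delta=\varepsilon/40$, $T=\|A-A_k\|_F^2$ and $\lambda=T/s$. Replacing rows by their centroids gives a matrix of rank at most $k$, so $T\le F(A,P)$ for every $P$.

Let $S=(AA^\top+\lambda I)^{-1/2}A$, using the pseudo-inverse if $\lambda=0$. Then $\|S\|_2\le1$ and $\|S\|_F^2\le k+s\le2s$. By Lemma 3(2) and Markov's inequality, $\|S(RR^\top-I)S^\top\|_2\le\delta$ w.p. at least $0.99$. Since $A=(AA^\top+\lambda I)^{1/2}S$, every matrix $Y$ with $n$ columns then satisfies
$$\big|\|YAR\|_F^2-\|YA\|_F^2\big|\le\delta\big(\|YA\|_F^2+\lambda\|Y\|_F^2\big).\tag{3}$$
By Lemma 3(3), we also have $\big|\|(A-A_k)R\|_F^2-T\big|\le\delta T$ w.p. at least $0.99$.

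Fix $P$ and $\pi$, and define four $n\times n$ matrices:

- $Z$ has as its $i$-th row the uniform probability vector on $C_{\pi(i)}$;
- $\Pi$ is the orthogonal projector onto the span of the indicators of the sets $\pi^{-1}(j)$;
- $U$ is the orthogonal projector onto the column space of $A_k$;
- $Q$ is the orthogonal projector onto the sum of the ranges of $\Pi$ and $U$.

We have $\Pi Z=Z$, and balance gives $\|Z\|_F^2=\sum_i1/|C_{\pi(i)}|\le s$. By the Pythagorean theorem,
$$\begin{aligned}\mathrm{cost}(A,P,\pi)&=\|(I-\Pi)A\|_F^2+\|(\Pi-Z)A\|_F^2\\&=\|(I-U)A\|_F^2-\|(Q-U)A\|_F^2+\|(Q-\Pi)A\|_F^2+\|(\Pi-Z)A\|_F^2 .\end{aligned}$$
The same identity, with the same four matrices, holds for $AR$.

The first of the four terms changes by at most $\delta T$. We apply (3) to the other three, using the following bounds:

- $\|Q-U\|_F^2\le k$, $\|Q-\Pi\|_F^2\le k$, and $\|\Pi-Z\|_F^2\le4s$;
- $\|(Q-U)A\|_F^2\le T$;
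- the last two terms sum to at most $\mathrm{cost}(A,P,\pi)$.

The total change is at most $\delta(\mathrm{cost}(A,P,\pi)+8T)$, which proves (2). ∎

### 4.2 The proof of Theorem 1(b)

We approximate each centroid by a random combination of $O(\sqrt n)$ vectors. As in [5, Section 9], we split the data along an optimal partition. We then sample the residuals at geometrically decreasing rates, in the spirit of the entropy bounds of Ball and Pajor [2].

Write $a_i=b_i+x_i$, where $b_i$ is the centroid of the optimal cluster of $a_i$. Order the points by non-increasing $\|x_i\|$, so that $\|x_i\|^2\le\mathrm{OPT}/i$. Let $q=\lceil\sqrt n\rceil$. For each $j\ge0$ with $2^jq<n$, put
$$I_j=\{i\le n:2^jq<i\le2^{j+1}q\},\qquad q_j=\lceil q/2^j\rceil .$$
Since $2^j<q$, we have $2\le q_j\le2q/2^j$.

Call a subspace *admissible* if it is spanned by:

- one row $a_i$ and the vectors $x_1,\dots,x_q$;
- at most $q$ of the $k$ optimal centroids;
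- for each $j$, at most $q_j$ vectors $x_i$ with $i\in I_j$.

Its dimension is at most $6q+1$. The logarithm of the number of admissible subspaces is at most
$$\ln n+q\ln\frac{e\max\{k,q\}}q+\sum_{j\ge0}\frac{2q}{2^j}\ln(e4^j)=O(\tau(n,k)).$$
By Lemma 3(1), w.p. at least $0.99$ we have $|\Delta(u)|\le\delta\|u\|^2$ on all of them, with $\delta=\varepsilon/40$.

Fix a partition $P$, one of its clusters $C$, and a row $a$. With $\alpha_j=|C\cap I_j|/|C|$, and omitting empty intersections,
$$\mu(C)=\operatorname*{mean}_{i\in C}b_i+\frac1{|C|}\sum_{i\in C,\ i\le q}x_i+\sum_j\alpha_j\operatorname*{mean}_{i\in C\cap I_j}x_i .$$
Replace the mean over $C\cap I_j$ by the average of $q_j$ independent uniform samples. The resulting variance is at most
$$\sum_j\frac{\alpha_j^2\,\mathrm{OPT}}{2^jq\,q_j}\le\frac{\mathrm{OPT}}n\le\frac{F(A,P)}n.$$

If $|C|\le q$, keep the mean of the $b_i$ as it is. Otherwise, replace it by the average of $q$ independent samples. Let $\bar A$ be the matrix with rows $b_i$. The added variance is at most $F(\bar A,P)/(q|C|)\le F(\bar A,P)/n$, and
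$$F(\bar A,P)\le2F(A,P)+2\,\mathrm{OPT}\le4F(A,P).$$

We have built an unbiased estimate of $a-\mu(C)$ with variance at most $5F(A,P)/n$. Each of its values lies in an admissible subspace, and so does each difference of two values of one sample. Lemma 4 gives
$$|\Delta(a-\mu(C))|\le\delta\Big(\|a-\mu(C)\|^2+\frac{10F(A,P)}n\Big).$$
Summing over $a=a_i$ with $C=C_{\pi(i)}$ proves (2). ∎

### 4.3 The proof of Theorem 2

The construction explains the square root. A cluster of $m$ points at distance $\sqrt m$ from their centroid costs $m^2$, which is affordable when $m\le\sqrt n$. We offer $(2B)^m$ such clusters. In $A$, each has a centroid that would attract a constant fraction of the data. In $AR$, one of these centroids appears too far away to do so.

**Proposition 5.** *There are absolute constants $c_1,c_2\in(0,1)$ and $m_0\in\mathbb N$ with the following property. Let $m,B,g'$ be positive integers, and put*
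$$g=\lceil n/m^2\rceil,\qquad k'=k-2-2m(B-1),\qquad\kappa=m\ln(2B)/t.$$
*Assume that*
$$m_0\le m\le\sqrt n,\quad\kappa\le c_1,\quad k'\ge0,\quad2mBg\le n/4,\quad k'g'\le n/2.$$
*Then there is a matrix $A$ with $n$ rows such that, w.p. at least $0.97$, $AR$ has a fixed point that is not $\varepsilon$-stable for $A$ for any $\varepsilon<c_2\sqrt\kappa/45$. If $B=1$, all its clusters have at least $\min\{n/m,g'\}$ points.*

*Proof.* The constant $c_2$ is determined in Step 2. We then take $c_1$ small and $m_0$ large. Put $\eta=c_2\sqrt\kappa$ and $L=\sqrt{wm}$, where $w\in[0.7,0.8]$ is chosen in Step 1. The rows of $A$ are:

- a *cloud*, consisting of $g$ copies of each point $\frac12e_0\pm Le_i$, for $i\in[mB]$;
- $g'$ copies of each *far* point $lne_0$, for $l\in[k']$;
- the remaining points, at least $n/4$ of them, split evenly between $e_0$ and $-e_0$.

*Step 1: a family of unstable partitions.* Divide $[mB]$ into $m$ blocks of size $B$. A *selection* $\sigma$ picks an index $i(j)$ and a sign $\sigma_j$ in each block $j$. It defines a partition $P_\sigma$ as follows.

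- The first cluster consists of the points $\frac12e_0+\sigma_jLe_{i(j)}$.
- The second consists of the points $\frac12e_0-\sigma_jLe_{i(j)}$ and the points $\pm e_0$.
- Every other location forms a cluster by itself.

There are exactly $k$ clusters, and their sizes are as claimed when $B=1$.

Let $z=(L/m)\sum_j\sigma_je_{i(j)}$, so that $\|z\|^2=w$. The first two centroids are
$$\mu_\sigma=\tfrac12e_0+z,\qquad\nu_\sigma=\alpha e_0-\alpha'z.$$
The numbers $\alpha,\alpha'$ do not depend on $\sigma$ or $w$, and they are $O(1/m)$ because $mg\le2n/m$. Choose $w$ so that
$$\|e_0-\nu_\sigma\|^2-\|e_0-\mu_\sigma\|^2=(1-\alpha)^2+\alpha'^2w-\tfrac14-w=\eta.\tag{4}$$
This gives $w=3/4-\eta+O(1/m)\in[0.7,0.8]$.

Using the origin as a center for the first two clusters, we get $F(A,P_\sigma)\le n+2mg(\frac14+L^2)\le5n$. Reassigning the copies of $e_0$ saves at least $n\eta/9$. Hence no $P_\sigma$ is $\varepsilon$-stable for $\varepsilon<\eta/45$. It remains to find one that is a fixed point of $AR$.

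Apply Lemma 3(1) to the subspaces spanned by $e_0$, one $e_i$ from each block, and any two further $e_i$. W.p. at least $0.999$, on all of them
$$|\Delta(u)|\le\delta\|u\|^2,\qquad\delta=O(\sqrt\kappa).\tag{5}$$

*Step 2: a selection with large distortion.* Let $r_i=e_iR$. Condition on $r_0$. After flipping columns of $R$, we may assume that all entries of $r_0$ are positive.

In block $j$, pick the first index maximizing $|\langle r_0,r_i\rangle|$. Pick its sign so that $Z_j=\sigma_jr_{i(j)}$ satisfies $\langle r_0,Z_j\rangle=-\beta_j\le0$, using $+$ in case of a tie. Call this selection $\sigma^0$. Then
$$\Delta(e_0-\mu_{\sigma^0})=\frac Lm\sum_j\beta_j+\frac wm\sum_{j\ne l}\langle Z_j,Z_l\rangle.\tag{6}$$

For the first sum, let $h=1+\lfloor\log_{11}B\rfloor$, so that $h=\Theta(\ln2B)$ and $h\le t$. Divide the $t$ coordinates into $h$ groups of size at least $t/(2h)$. Applying Lemma 3(4) to each group shows that $\langle r_0,r_i\rangle\ge\sqrt{h/(8t)}$ w.p. at least $11^{-h}\ge1/(11B)$.

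Thus the independent events $\beta_j\ge\sqrt{h/(8t)}$ each have probability at least $1-e^{-1/11}>1/12$. W.p. at least $0.99$, at least $m/24$ of them occur. The first term of (6) is then at least $3c_2\sqrt\kappa$, for an absolute constant $c_2>0$.

For the second sum, write $Z_j=-\beta_jr_0+Z_j'$ with $Z_j'\perp r_0$. The $Z'_j$ are independent, and their law is invariant under permutations of coordinates. So they have mean zero, and their covariance is a multiple of the projector onto $r_0^\perp$ with trace at most one.

It follows that $\sum_{j\ne l}\langle Z'_j,Z'_l\rangle$ has mean zero and variance at most $2m^2/(t-1)$. Since $\beta_j\beta_l\ge0$, w.p. at least $0.99$ the second term of (6) is at least $-O(1/\sqrt t)\ge-O(\sqrt{\kappa/m})$. Therefore
$$\Delta(e_0-\mu_{\sigma^0})\ge2\eta.\tag{7}$$

*Step 3: repairing the selection.* Some cloud points may prefer to change clusters in $P_{\sigma^0}$. To fix this, we use the pull that a point exerts on its own centroid, the effect studied in [13]. Keep the indices of $\sigma^0$, and choose the signs $\sigma$ to maximize
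$$\|\mu_\sigma R\|^2-\mathrm{dist}(\sigma,\sigma^0)/m,$$
where dist is the Hamming distance. Write $\tilde\mu=\mu_\sigma R$ and $\tilde\nu=\nu_\sigma R$, and redefine $Z_j=\sigma_jr_{i(j)}$ with the new signs.

All selections have $\|\mu_\sigma\|^2=\frac14+w$. So (5) and maximality give $\mathrm{dist}(\sigma,\sigma^0)\le3\delta m$, and hence $\|\mu_\sigma-\mu_{\sigma^0}\|=O(\sqrt\delta)$. By (1) and (7),
$$\Delta(e_0-\mu_\sigma)\ge2\eta-O(\delta^{3/2}).$$
Since $\Delta(e_0)=0$, (1) also gives $|\Delta(e_0-\nu_\sigma)|=O(\delta/m)$. Together with (4),
$$\|r_0-\tilde\mu\|^2-\|r_0-\tilde\nu\|^2\ge c_2\sqrt\kappa-O(\kappa^{3/4})-O(\sqrt\kappa/m)>0 .$$
Thus the copies of $e_0$ prefer $\tilde\nu$. So do the copies of $-e_0$, whose squared distances to $\tilde\nu$ and $\tilde\mu$ are close to $1$ and $3$.

Flipping $\sigma_j$ replaces $\tilde\mu$ by $\tilde\mu-2(L/m)Z_j$ and changes the penalty by $1/m$. Maximality therefore gives $L\langle Z_j,\tilde\mu\rangle\ge w-\frac14$. For $y=\frac12r_0\pm LZ_j$, we use (5), $\|y\|=O(\sqrt m)$ and $\|\tilde\nu\|=O(1/m)$ to get
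$$\|y-\tilde\nu\|^2-\|y-\tilde\mu\|^2=\pm2L\langle Z_j,\tilde\mu\rangle-(w-\tfrac14)+O(\delta+m^{-1/2}).$$
This is positive for the sign $+$ and negative for the sign $-$, as required.

Finally, the other centroids attract no point of the first two clusters. In $A$, an unselected cloud location has squared distance at least $L^2$ from $\pm e_0$. It has squared distance $2L^2$ from the cloud points of the first two clusters, whose own centroids are at squared distance $L^2+O(1)$. These comparisons survive by (5). The far points have images of norm at least $n$, while all other images have norm at most $L+1$.

Points in the remaining clusters coincide with their centroids. Hence $P_\sigma$ is a fixed point of $AR$. ∎

*Proof of Theorem 2.* Set $g'=\lceil n/s\rceil$ in case (a) and $g'=1$ in case (b). In both cases $kg'\le n/2$. Assume first that $t\ge m_0/c_1$.

In case (a), take $B=1$ and $m=\lfloor\min\{s,c_1t\}\rfloor$. Then $2mg\le4n/m\le n/4$ and $\kappa=\Omega(\min\{1,s/t\})$. The fixed point of Proposition 5 is $s$-balanced.

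In case (b), if $c_1t<\lfloor\sqrt n\rfloor$, take $B=1$ and $m=\lfloor c_1t\rfloor$, so that $\kappa=\Omega(1)$. Otherwise take $m=\lfloor\sqrt n\rfloor$, and let $B$ be the largest integer satisfying
$$B\le1+\frac{k-2}{8m},\qquad m\ln(2B)\le c_1t.$$
Then $g\le2$, $k'\ge0$ and $2mBg\le4\sqrt n+n/8\le n/4$. Maximality of $B$ gives $\kappa=\Omega(\min\{1,\tau(n,k)/t\})$.

In all these cases, $c_2\sqrt\kappa/45>\varepsilon$ once $c$ is small enough, and Proposition 5 gives the claim.

For $t<m_0/c_1$ we use Proposition 10, which is proved independently below. Reserve $g'$ copies of each of $k-2$ far points $lne_0$. On the remaining points, at least $n/2$ of them, apply Proposition 10 with $D=1$, $f(x)=xR$ and the largest permitted $g$. Since $t$ is bounded, $g=\Omega(n)$. For large $K$ this gives $g\ge1$, and $g\ge n/s$ in case (a). Adding the far points as separate clusters preserves both the fixed point and its instability. ∎

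## 5 Examples with two clusters

Theorem 2 shows that bad fixed points exist. The next theorem shows that Algorithm 1 can reach one, on data for which Lloyd's heuristic is otherwise exact.

**Theorem 6.** *There are absolute constants $c,K>0$ such that, for $k=2$, $t\ge1$ and $n\ge Kt^2\log(2t)$, some matrix $A$ with $n$ rows has the following properties.*

*(i) On $A$, Lloyd's heuristic reaches the same optimal partition $P^\ast$ from any two distinct data points.*

*(ii) There are two rows, one in each cluster of $P^\ast$, from which Algorithm 1 returns, w.p. at least $0.97$, a partition $P$ that is not $\frac13$-stable for $A$ and satisfies*
$$F(A,P)\ge\frac{cn}{t^2\log(2t)}\,\mathrm{OPT}.$$

The instability in (ii) shows that the failure is not caused by a near-tie in $A$. The range of $t$ is within a factor $O(\sqrt{\log n})$ of the largest allowed by Theorem 1(b).

Replacing $R$ by another distance-preserving map does not restore a logarithmic bound.

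**Theorem 7.** *There is an absolute constant $K$ such that, for $k=2$, $t\ge1$, $D\ge1$ and $n\ge KD^6t^3$, some matrix $A$ with $n$ rows has the following property. If a map $f$ into $\mathbb R^t$ satisfies*
$$\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|$$
*for all rows $x,y$, then $f(A)$ has a fixed point that is not $\frac13$-stable for $A$.*

We do not know whether the exponent of $t$ in Theorem 7 is optimal.

Both examples have the same form. There is a nonempty multiset $Y\subset e_0^\perp$, again called the cloud, with
$$|Y|\le n/10^4,\qquad\sum_{y\in Y}\|y\|^2\le n/10^4.\tag{8}$$
The other points are split evenly between the two *heavy* locations $0$ and $-2e_0$. For nonempty $C\subseteq Y$, let $P_C$ be the partition into $C$ and its complement.

Let $\tilde A$ be any image of $A$, with overall centroid $\bar x$, and let $\tilde\mu$ be the centroid of the image of $C$. The usual variance decomposition reads
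$$F(\tilde A,P_C)=\sum_{x\in\tilde A}\|x-\bar x\|^2-\frac{n|C|}{n-|C|}\|\tilde\mu-\bar x\|^2.\tag{9}$$

**Lemma 8.** *Under (8), $F(A,P_C)\ge0.99n$. If also $\|\mu(C)\|^2\le0.04$, then $P_C$ is not $\frac13$-stable for $A$.*

*Proof.* Each heavy location holds between $0.4999n$ and $0.5n$ points. So the centroid of the complement of $C$ has $e_0$-coordinate within $10^{-3}$ of $-1$, which gives the first claim.

Using $-e_0$ as the center of both clusters gives $F(A,P_C)\le1.01n$. Reassigning the copies of $0$ to $\mu(C)$ saves at least $0.4999n(0.99-0.04)$, which exceeds $F(A,P_C)/3$. ∎

### 5.1 The proof of Theorem 6

The cloud is a union of chains leading to the origin. In $A$, a center slides down a chain until it captures the points at $0$. In $AR$, the chains overlap and together push the center outward.

Choose large absolute integers $J,\Lambda,K_1,K$, in this order, and put
$$L=\Lambda\sqrt t,\qquad H=100L^2,\qquad M=K_1t.$$
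The cloud consists of the points
$$y_{i,p}=\frac L{\sqrt p}\Big(e_i+\frac12f_{i,p}\Big),\qquad i\in[M],\ p\in[H].$$
For $p\le J$, the unit vector $f_{i,p}$ is one sixth of the sum of $36$ basis vectors used nowhere else. For $p>J$ we set $f_{i,p}=0$.

We have $|Y|=O(t^2)$ and $\sum_y\|y\|^2=O(t^2\log2t)$, so (8) holds. The cloud has nonnegative coordinates, and each $y\in Y$ satisfies $\sum_{y'\in Y}\langle y,y'\rangle\le21L^3\le n/10^4$. Hence a cluster containing all copies of a heavy location has a centroid of the form
$$xe_0+h,\qquad h\perp e_0,\quad\|h\|\le10^{-3},\quad0\le\langle y,h\rangle\le10^{-3}\ \text{ for all }y\in Y.\tag{10}$$

Let $P^\ast$ separate the copies of $-2e_0$ from everything else. Then $F(A,P^\ast)\le\sum_y\|y\|^2=O(t^2\log2t)$.

**The original data.** For every $p\ge1$,
$$\frac14+\sum_{q=1}^p\frac1{\sqrt q}<\frac{2p}{\sqrt{p+1}}.$$
This holds for $p=1$, and the induction step reduces to $(2p+1)^2(p+2)\le4(p+1)^3$.

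Let $C\subseteq Y$ be nonempty, with centroid $\mu$. Suppose it contains $p_i$ points of chain $i$, whose $e_i$-coordinates sum to $S_i$. Then
$$|C|^2\|\mu\|^2\le\sum_iS_i\Big(S_i+\frac L4\Big)<\sum_i\frac{2Lp_iS_i}{\sqrt{p_i+1}}.$$
Using $S_i\le2L\sqrt{p_i}$ and $\sum_ip_i=|C|$, we obtain two consequences:
$$\|\mu\|^2\le\frac{4L^2}{|C|},\qquad\text{and}\qquad\|\mu\|^2<\frac{2L}{\sqrt{p_i+1}}\langle\mu,e_i\rangle\ \text{ for some }i.\tag{11}$$

Lloyd's heuristic ends at a fixed point that keeps equal rows together. If this fixed point separates the heavy locations, then by (10) every cloud point prefers the cluster of $0$. The partition is then $P^\ast$.

Otherwise it is some $P_C$, and the other centroid $\nu$ has $\|\nu\|\ge0.99$. The fixed-point condition at $0$ gives $\|\mu\|\ge0.99$. At $y\in Y\setminus C$, it gives, by (10),
$$2\langle y,\mu\rangle\le\|\mu\|^2-\|\nu\|^2+2\langle y,\nu\rangle\le\|\mu\|^2 .$$
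Take $i$ from (11). If $p_i=H$, then (11) gives $\|\mu\|<0.2$, a contradiction. If $p_i<H$, then some $y_{i,p}$ with $p\le p_i+1$ lies outside $C$. By (11), it satisfies $2\langle y_{i,p},\mu\rangle>\|\mu\|^2$, again a contradiction.

So the heuristic always ends at $P^\ast$. This also applies when it starts from the two centroids of an optimal partition, which are distinct. Hence $P^\ast$ is optimal, and (i) follows.

**The projected data.** Put $\theta_0=\Lambda/(8J)$, which we may assume exceeds $2$. For a unit vector $v\in\mathbb R^t$, let $z_{i,p}=\langle y_{i,p}R,v\rangle$.

**Lemma 9.** *W.p. at least $0.98$, the following hold for all unit vectors $v$.*

1. *For $0<\theta\le4\theta_0$, we have $\sum_{z_{i,p}>\theta}(z_{i,p}-2\theta)\ge\Lambda M$.*
2. *For $\theta\ge\theta_0$, the values $z_{i,p}>\theta$, if there are any, have mean at least $2\theta_0+3$.*

*Proof.* Write $z_{i,p}=\Lambda(\alpha_i+\beta_{i,p})/\sqrt p$, where
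$$\alpha_i=\sqrt t\,\langle e_iR,v\rangle,\qquad\beta_{i,p}=\tfrac12\sqrt t\,\langle f_{i,p}R,v\rangle.$$
For $p\le J$, the variable $\beta_{i,p}$ is $\frac1{12}$ times a sum of $36$ independent sign sums of variance one. By Lemma 3(4), it is at least $3/2$ w.p. at least $11^{-36}$. Independently, $|\alpha_i|\le\sqrt2$ w.p. at least $1/2$. By symmetry,
$$\mathbb E\big[(\alpha_i+\beta_{i,p})_+-(\alpha_i)_+\big]=\tfrac12\,\mathbb E\big(|\beta_{i,p}|-|\alpha_i|\big)_+\ge\gamma$$
for an absolute constant $\gamma>0$. Define
$$\xi_i(v)=\sum_{p\le J}\frac{(\alpha_i+\beta_{i,p})_+-(\alpha_i)_+}{\sqrt p}-2(\alpha_i)_+ .$$
For large $J$, we have $\mathbb E\xi_i(v)\ge\gamma\sqrt J-1\ge3$.

Each of the $O(J)$ terms of $\xi_i$ is a bounded multiple of $\langle X_i,v\rangle_+$, where the $X_i$ are independent and $\mathbb E\|X_i\|^2\le2t$. Symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12] give, with independent signs $\epsilon_i$,
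$$\mathbb E\sup_v\Big|\sum_i\big(\langle X_i,v\rangle_+-\mathbb E\langle X_i,v\rangle_+\big)\Big|\le4\,\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le4\sqrt{2Mt}.$$
For large $K_1$, Markov's inequality shows that w.p. at least $0.99$, we have $\sum_i\xi_i(v)\ge2M$ for all $v$.

Let $\psi(z)=(z-2\theta)\mathbf 1[z>\theta]$, so that $z_+-2\theta\le\psi(z)\le z_+$. We claim that for every real $\alpha$,
$$\sum_{p\le H}\psi(\Lambda\alpha/\sqrt p)\ge-2\Lambda\alpha_+.$$
This is clear if no argument exceeds $\theta$. If exactly $p_0\ge1$ of them do, then $\theta<\Lambda\alpha/\sqrt{p_0}$, and the sum is at least $\Lambda\alpha(2\sqrt{p_0}-2)-2\theta p_0\ge-2\Lambda\alpha$.

Replacing the first $J$ arguments by the true values $z_{i,p}$ gives
$$\sum_p\psi(z_{i,p})\ge\Lambda\xi_i(v)-2\theta J.$$
For $\theta\le4\theta_0$ we have $2\theta J\le\Lambda$, so summing over $i$ proves the first statement.

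Lemma 3(1), applied to the span of $e_1,\dots,e_M$, shows that w.p. at least $0.999$ we have $\sum_i\alpha_i^2\le(1+K_0)M$ for all $v$. The number of values $z_{i,p}>\theta_0$ is then at most
$$JM+\sum_i(\Lambda\alpha_i/\theta_0)^2=O(J^2M).$$
By the first statement, their mean is at least $2\theta_0+\Omega(\Lambda/J^2)$. This is at least $2\theta_0+3$ for large $\Lambda$. Raising the threshold can only raise the mean. ∎

Seed Algorithm 1 with $-2e_0$ and $y_{1,p}$, in this order, where $p=4J^2t$. Their images have norms $2$ and $4\theta_0$. We claim that the first center $\tilde\nu$ and the second center $\tilde\mu$ always satisfy
$$\|\tilde\nu\|\le3,\qquad\|\tilde\mu\|\ge2\theta_0+3.\tag{12}$$

Suppose that (12) holds, and let $v$ be the unit vector in the direction $\tilde\mu-\tilde\nu$. The second center receives the points $x$ with $\langle x,v\rangle>\theta$, where
$$\theta=\frac{\|\tilde\mu\|^2-\|\tilde\nu\|^2}{2\|\tilde\mu-\tilde\nu\|}\in\Big[\frac{\|\tilde\mu\|-3}2,\ \frac{\|\tilde\mu\|+3}2\Big].$$
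Since $\theta\ge\theta_0>2$, it receives no heavy point. By Lemma 9(2), its new centroid satisfies (12). So does the new first centroid, because $\sum_y\|yR\|\le80ML^2\le n/10^4$. This proves the claim.

The output is therefore some $P_C$, and Lemma 8 gives the cost bound in (ii).

It remains to prove instability, for which we show that $C$ is large. The first step has $\theta\le4\theta_0$. By Lemma 9, the cluster $C_1$ that it creates, with projected centroid $\tilde\mu_1$, satisfies
$$|C_1|\,\|\tilde\mu_1\|^2\ge2\theta_0\Lambda M\ge M.$$
The objective (9) never increases. Also $\|\bar x\|\le3\le\|\tilde\mu\|/2$ throughout. Hence at termination
$$|C|\,\|\tilde\mu\|^2\ge M/18=K_1t/18.\tag{13}$$

Apply Lemma 3(1) to all spans of $200L^2$ of the $(J+1)M$ orthonormal vectors $e_i$ and $f_{i,p}$, $p\le J$. W.p. at least $0.999$, the matrix $R$ expands squared norms on these spans by at most $O(\Lambda^2\log(JK_1))$.

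If $|C|\le100L^2$, then $\mu(C)$ lies in one of these spans, and (11) gives
$$|C|\,\|\tilde\mu\|^2\le O\big(\Lambda^4\log(JK_1)\big)\,t.$$
This contradicts (13) for large $K_1$. Thus $|C|>100L^2$, and (11) gives $\|\mu(C)\|^2\le0.04$. Lemma 8 completes the proof. ∎

### 5.2 A note on arbitrary embeddings

Theorem 7 follows from the next proposition with $g=1$, after translating $f$. Only distances to the origin need to be preserved.

**Proposition 10.** *Let $D\ge1$, and let $t,g$ be positive integers. Put $L=100D\sqrt t$ and $M=\lceil28800D^2tL^2\rceil$, and assume $n\ge10^4gML^2$. Let the cloud consist of $g$ copies of each $Le_i$, for $i\in[M]$. Suppose that $f$ maps the rows of $A$ to $\mathbb R^t$ with $\|x\|\le\|f(x)\|\le D\|x\|$. Then $f(A)$ has a fixed point with two clusters, each of size at least $g$, that is not $\frac13$-stable for $A$.*

*Proof.* Condition (8) holds. Put $z_i=f(Le_i)$. For nonempty $I\subseteq[M]$, let $C_I$ contain all copies of $Le_i$ with $i\in I$, and let $\tilde\mu_I$ be the centroid of its image. The overall centroid $\bar x$ and the centroid of the complement both have norm at most $3D$.

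For a standard Gaussian vector $v\in\mathbb R^t$, we have $\mathbb E\sum_i\langle z_i,v\rangle_+\ge ML/\sqrt{2\pi}$ and $\mathbb E\|v\|\le\sqrt t$. So some set $I_0$ satisfies
$$\Big\|\sum_{i\in I_0}z_i\Big\|\ge\frac{ML}{3\sqrt t}.$$
Then $\|\tilde\mu_{I_0}\|\ge6D$, and $|I_0|\,\|\tilde\mu_{I_0}-\bar x\|^2\ge ML^2/(36t)$.

Choose $I$ to minimize $F(f(A),P_{C_I})$. By (9),
$$|I|\,\|\tilde\mu_I-\bar x\|^2\ge\frac{ML^2}{72t}.\tag{14}$$
Since $|I|\le M$, this gives $\|\tilde\mu_I-\bar x\|>10D$. The heavy points are therefore more than $5D$ from $\tilde\mu_I$, and at most $5D$ from their own centroid.

Since $\|\tilde\mu_I-\bar x\|\le2DL$, inequality (14) also gives $|I|\ge M/(288D^2t)\ge100L^2$. No cloud location prefers the other centroid, because moving all its copies would contradict the choice of $I$. So $P_{C_I}$ is a fixed point of $f(A)$.

In $A$ we have $\|\mu(C_I)\|^2=L^2/|I|\le0.01$, and Lemma 8 applies. ∎
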